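# Learning to Optimize Cautiously

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an agent who may select only *cautious* actions: those whose worst-case reward over a confidence set is within a tolerance $\alpha_t$ of the best such guarantee. Russo and Van Roy proposed running posterior sampling under this restriction, and their bounds control its regret relative to the best cautious action. We ask what is lost relative to the best action, and answer this question for linear–Gaussian models with convex action sets. Learning is possible in every such problem if and only if $\sum_t\alpha_t^2=\infty$. When $\alpha_t=t^{-\gamma}$ with $0\le\gamma<1/2$, the Bayesian regret of posterior sampling in the hardest problems is of order $T^{\max\{1/2,\,2\gamma\}}$, up to logarithmic factors, while that of an upper confidence bound (UCB) algorithm is of order $\sqrt T$. The correspondence between the two algorithms therefore breaks down: posterior sampling can incur nearly linear regret where UCB does not, even in one dimension and with a correct prior. We remove this gap with a tractable variant that keeps its sample while caution prevents it from acting on it. Under a constant tolerance, the time this variant needs to become near-optimal is the best possible up to logarithmic factors. We also bound the price of caution for general function classes in terms of the eluder dimension.

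## 1. Introduction.

We consider an agent who learns to optimize under a limit on the risk she may take in any one period. She maintains a confidence set for the reward function and assigns each action a *guarantee*, its lowest reward over that set. An action is cautious if its guarantee falls short of the best one by at most a tolerance $\alpha_t$, and only cautious actions may be selected. This restriction is self-reinforcing, since an action that has not been tried has a poor guarantee and for that reason cannot be tried.

Russo and Van Roy [15, Example 2] introduced this model to illustrate their treatment of changing action sets. They noted that posterior sampling can be implemented efficiently over the cautious set and that their regret bounds apply to it. Those bounds compare the agent with the best action that is currently cautious. From them the authors drew an informal alternative: the algorithm either becomes near-optimal or comes to rest where every improvement is too risky. We determine which outcome occurs, how quickly, and whether another policy could do better.

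Our first contribution concerns posterior sampling. On a convex action set, a constant tolerance never stops it from learning, and the price of caution is an additive term of order $1/\alpha^2$. A constant tolerance, however, eventually dwarfs the statistical error, which decays like $t^{-1/2}$, so it is natural to let the tolerance shrink. We show that posterior sampling then pays roughly $1/\alpha_T^2$, as though the smallest tolerance had been in force from the start.

Our second contribution is to show that this cost is avoidable. A UCB algorithm does not pay it, and neither does an algorithm we call *persistent posterior sampling*, which solves only convex programs. The table gives the order of Bayesian regret in the hardest problems of a fixed dimension $d\ge2$, up to logarithmic factors.

| Tolerance $\alpha_t=t^{-\gamma}$ | Posterior sampling | UCB and persistent posterior sampling | Best cautious policy |
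|---|---|---|---|
| $0\le\gamma\le1/4$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| $1/4<\gamma<1/2$ | $T^{2\gamma}$ | $\sqrt T$ | $\sqrt T$ |
| $\gamma>1/2$ | $T$ | $T$ | $T$ |

Our third contribution is a pair of limits that apply to every cautious policy. One identifies the length of the unavoidable initial phase as a function of the dimension, the confidence radius and the tolerance. The other gives the exact condition on the tolerances under which learning is always possible.

Section 2 discusses related work. Sections 3 and 4 present the model and the algorithms, and Section 5 develops the inequalities on which our upper bounds rest. Sections 6, 7 and 8 contain the three contributions in turn. Section 9 treats general function classes, and Section 10 concludes.

## 2. Related Literature.

### 2.1. Measures of Performance.

The regret decomposition of [15] converts UCB analyses into Bayesian regret bounds for posterior sampling. It holds for arbitrary action sets, with the best available action as the benchmark. Cautious sets, however, are produced by the agent's own past choices. An agent who explores too little keeps her cautious set small, and so lowers the benchmark against which she is measured.

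We measure regret against the best action in the whole action set. Our separation is consistent with [15]: both algorithms do well relative to their own cautious sets, but they generate different cautious sets.

### 2.2. Related Results.

The closest work is on stage-wise safety in linear bandits. Khezeli and Bitar [8] and Moradipari et al. [10] require each period's expected reward to exceed a threshold tied to a given baseline, and obtain regret of order $\sqrt T$ up to logarithmic factors. They explore by taking small steps from a safe action, an idea we use in Proposition 7. Amani et al. [3] and Pacchiano et al. [13] study unknown linear constraints, and Sui et al. [18] study a fixed safety threshold with Gaussian process models. In these papers the threshold is exogenous. Here it follows the agent's own best guarantee, and the margin may vanish. We know of no earlier bound against the unrestricted optimum for the model of [15].

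Conservative bandits [6, 19] constrain cumulative rather than per-period reward. They also exhibit an additive price, but allow the agent to save up for one risky experiment, which ours cannot do. Liu et al. [9] study algorithms whose suboptimality is bounded in every period by a decreasing function of time. Incomplete learning under myopic policies is a classical subject; see Keskin and Zeevi [7]. Without any restriction on actions, regret of order $d\sqrt T$ is unavoidable [14], and Zhu et al. [20] show that for posterior sampling a diffuse prior contributes only an additive term.

Posterior sampling is known to fail when its prior or likelihood is misspecified [5]. It also fails when learning requires actions known to be suboptimal [16], a weakness it shares with UCB algorithms. In our example the model is correct and UCB succeeds.

Our remedy borrows from reinforcement learning, where a sampled model is followed for a whole episode [11, 17]. Ending an episode when a determinant changes by a constant factor is due to Abbasi-Yadkori et al. [1], and was combined with posterior sampling in [2]. Probability matching at stopping times is used in [12].

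## 3. Problem Formulation.

The action set $\mathcal A\subset\mathbb R^d$ is compact and convex. The parameter $\theta$ is drawn from $N(\mu_1,\Sigma_1)$ with $\Sigma_1\succ0$, and we assume $a^\top\Sigma_1a\le1$ for all $a\in\mathcal A$. Selecting $A_t$ yields the reward $\langle\theta,A_t\rangle$ plus independent standard normal noise.

The history $H_t$ consists of the actions, rewards and random draws of the agent before period $t$. Given $H_t$, the parameter is distributed as $N(\mu_t,\Sigma_t)$, where $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+A_tA_t^\top$, and it is independent of the agent's draws in period $t$. We write $w_t(a)=(a^\top\Sigma_ta)^{1/2}$. This *width* is at most one and is nonincreasing in $t$.

Fix a radius $\beta\ge1$ and deterministic tolerances $1\ge\alpha_1\ge\alpha_2\ge\cdots>0$. The guarantee of an action, the best guarantee, and the cautious set are

$$L_t(a)=\langle\mu_t,a\rangle-\beta w_t(a),\qquad V_t=\max_{a\in\mathcal A}L_t(a),\qquad \mathcal A_t=\{a\in\mathcal A:L_t(a)\ge V_t-\alpha_t\}.\tag{1}$$

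The function $L_t$ is concave and continuous. We denote a maximizer by $b_t$ and call it the *robust action*. A policy is *cautious* if $A_t\in\mathcal A_t$ for all $t$. The *risk budget* through period $t$ is $S_t=\sum_{s\le t}\alpha_s^2$.

Let $A^*$ maximize $\langle\theta,a\rangle$ over $\mathcal A$. The regret of period $t$ and the Bayesian regret are

$$r_t=\mathbb E\langle\theta,A^*-A_t\rangle,\qquad \mathrm{BayesRegret}(T)=\sum_{t=1}^Tr_t .$$

**Remark 1.** With $\|x\|_M^2=x^\top Mx$, the guarantee $L_t(a)$ is the minimum of $\langle u,a\rangle$ over the posterior ellipsoid $\{u:\|u-\mu_t\|_{\Sigma_t^{-1}}\le\beta\}$. Thus (1) with a constant tolerance is Example 2 of [15], with its ellipsoid read in the Mahalanobis sense.

**Remark 2.** A support function is differentiable almost everywhere. Hence $\theta$ and each posterior sample almost surely have a unique maximizer over $\mathcal A$. All other ties are broken by fixed measurable rules.

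For a horizon $T$, our bounds use the quantities

$$\Gamma=2d\log(1+T),\qquad\rho_0=\sqrt d+\sqrt{2\log(2T^2)},\qquad\rho=\rho_0+\beta .\tag{2}$$

Note that $\Gamma>1$ and $\rho>3$. The notation $\tilde O$ hides logarithmic factors, and $c$ denotes a positive universal constant that may change between occurrences.

## 4. Algorithms.

The first algorithm is the one proposed in [15].

**Algorithm 1 (Cautious Posterior Sampling).** In each period, draw $\hat\theta_t\sim N(\mu_t,\Sigma_t)$ and select a maximizer of $\langle\hat\theta_t,a\rangle$ over $\mathcal A_t$.

The second is its optimistic counterpart. It uses the horizon, and it maximizes a convex function, which is NP-hard in general [4].

**Algorithm 2 (Cautious UCB).** In each period, select a maximizer of $U_t(a)=L_t(a)+2\rho\,w_t(a)$ over $\mathcal A_t$.

The third keeps a sample until it has either tried the action that the sample recommends or learned a substantial amount in the attempt.

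**Algorithm 3 (Persistent Posterior Sampling).**

1. **Sample model.** Draw $\hat\theta\sim N(\mu_t,\Sigma_t)$, let $\hat A$ maximize $\langle\hat\theta,a\rangle$ over $\mathcal A$, and set $\Delta\leftarrow\det\Sigma_t$.
2. **If $\hat A\in\mathcal A_t$,** select $\hat A$, update the posterior, increment $t$, and go to Step 1.
3. **Otherwise,** let $\tilde A_t$ maximize $\langle\hat\theta,a\rangle$ over $\mathcal A_t$, and select whichever of $\tilde A_t$ and $b_t$ has the larger width. Update the posterior and increment $t$. Go to Step 1 if $\det\Sigma_t\le\Delta/2$, and to Step 2 if not.

Algorithm 3 samples from the exact posterior and does not need the horizon. When $\mathcal A$ is a polytope or an ellipsoid, each of its optimization problems is a second-order cone program.

## 5. Cautious Sets and Regret Decompositions.

We first record two standard facts. Let $Z_t=\|\theta-\mu_t\|_{\Sigma_t^{-1}}$. Given $H_t$, this is distributed as the norm $Z$ of a standard normal vector in $\mathbb R^d$. The same is true of the corresponding quantity for a fresh posterior sample.

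**Lemma 1.** *For every action sequence,*

$$\sum_{t=1}^Tw_t(A_t)^2\le2\log\frac{\det\Sigma_1}{\det\Sigma_{T+1}}\le\Gamma .\tag{3}$$

*Moreover, $\mathbb P(Z>\rho_0)\le1/(2T^2)$, and both $\mathbb E(Z-\rho_0)_+$ and $\mathbb E(Z-\rho_0)_+^2$ are at most $1/T^2$.*

*Proof.* Inequality (3) is the elliptical potential bound [1, 4]. It follows from $\det\Sigma_t/\det\Sigma_{t+1}=1+w_t(A_t)^2$, the inequality $x\le2\log(1+x)$ on $[0,1]$, and $\Sigma_{T+1}^{-1}\preceq(1+T)\Sigma_1^{-1}$. Gaussian concentration gives $\mathbb P(Z>\rho_0+u)\le e^{-u^2/2}/(2T^2)$ for $u\ge0$, and integration gives the moment bounds. ∎

The next lemma is where convexity enters. It says that an agent who is held back by caution uses her entire tolerance, and it bounds the tolerance used in terms of uncertainty.

**Lemma 2.** *Suppose $\langle u,\cdot\rangle$ has a unique maximizer $\hat a$ over $\mathcal A$, and let $a$ be a maximizer over $\mathcal A_t$. If $\hat a\in\mathcal A_t$ then $a=\hat a$, and otherwise $L_t(a)=V_t-\alpha_t>L_t(\hat a)$. In both cases,*

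$$0\le V_t-L_t(a)\le\langle u-\mu_t,\,a-b_t\rangle+\beta\,(w_t(a)-w_t(b_t)).\tag{4}$$

*Proof.* The first case follows from uniqueness. In the second case, suppose $L_t(a)>V_t-\alpha_t$. A small step from $a$ toward $\hat a$ would then remain in $\mathcal A_t$ and strictly increase $\langle u,\cdot\rangle$, a contradiction. For (4), add the nonnegative number $\langle u,a-b_t\rangle$ to $V_t-L_t(a)=\langle\mu_t,b_t-a\rangle+\beta(w_t(a)-w_t(b_t))$. ∎

We can now bound regret in terms of uncertainty about the *optimal* action. Let $D_t=\mathbb E[\langle\theta,A^*\rangle-V_t]$.

**Proposition 1.** *Under any policy, $\mathbb E[\langle\theta,A^*\rangle\mid H_t]\ge V_t$, and*

$$r_t\le D_t+\mathbb E[V_t-L_t(A_t)],\qquad D_t\le(\sqrt d+\beta)\sqrt{\mathbb E\,w_t(A^*)^2}.\tag{5}$$

*Under cautious posterior sampling,*

$$r_t\le\mathbb E[\langle\theta,A^*\rangle-L_t(A^*)]\le\rho\,\mathbb E\,w_t(A^*)+1/T^2 .\tag{6}$$

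*Proof.* We have $\mathbb E[\langle\theta,A^*\rangle\mid H_t]\ge\langle\mu_t,b_t\rangle\ge V_t$. Also $\mathbb E\langle\theta,A_t\rangle=\mathbb E\langle\mu_t,A_t\rangle\ge\mathbb E L_t(A_t)$, which gives the first part of (5). The second part follows from the Cauchy–Schwarz inequality and

$$\langle\theta,A^*\rangle-V_t\le\langle\theta,A^*\rangle-L_t(A^*)\le(Z_t+\beta)\,w_t(A^*).$$

For (6), let $\hat A_t$ maximize $\langle\hat\theta_t,\cdot\rangle$ over $\mathcal A$. As in [15, Proposition 1], $\hat A_t$ and $A^*$ have the same distribution given $H_t$. Lemma 2 then gives $\mathbb EL_t(A_t)\ge\mathbb EL_t(\hat A_t)=\mathbb EL_t(A^*)$. Finally, $(Z_t+\beta)w_t(A^*)\le\rho w_t(A^*)+(Z_t-\rho_0)_+$, and Lemma 1 applies. ∎

## 6. The Regret of Cautious Posterior Sampling.

### 6.1. An Upper Bound.

The following result bounds both cumulative regret and the regret of the last period. In particular, with a convex action set and a constant tolerance, the unfavorable outcome described in [15] does not occur.

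**Proposition 2.** *Under cautious posterior sampling, for all $T\in\mathbb N$,*

$$\max\{\mathrm{BayesRegret}(T),\;T\,r_T\}\le\rho\sqrt{\Gamma T}+\frac{8\rho^3\Gamma}{\alpha_T^2}.$$

*Proof.* Let $g_t=V_t-L_t(A_t)$, $m_t^2=\mathbb E[w_t(A_t)^2\mid H_t]$ and $\hat Z_t=\|\hat\theta_t-\mu_t\|_{\Sigma_t^{-1}}$. Given $H_t$, the variable $\langle\hat\theta_t-\mu_t,b_t\rangle$ has mean zero and variance $w_t(b_t)^2$. Taking conditional expectations in (4) with $u=\hat\theta_t$ therefore gives $\beta w_t(b_t)\le(\sqrt d+\beta)m_t$, so $w_t(b_t)\le\rho m_t$.

Inequality (4) also gives

$$g_t\le\rho\,w_t(A_t)+(\hat Z_t-\rho_0)_++|\langle\hat\theta_t-\mu_t,b_t\rangle| .$$

Hence $\mathbb E[g_t^2\mid H_t]\le6\rho^2m_t^2+3/T^2$, and (3) yields $\sum_{t\le T}\mathbb Eg_t^2\le7\rho^2\Gamma$.

By Lemma 2, either $\hat A_t=A_t$ or $g_t=\alpha_t$. Since widths are at most one, $w_t(\hat A_t)\le w_t(A_t)+g_t^2/\alpha_T^2$ for $t\le T$. Therefore

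$$\sum_{t=1}^T\mathbb E\,w_t(A^*)=\sum_{t=1}^T\mathbb E\,w_t(\hat A_t)\le\sqrt{\Gamma T}+\frac{7\rho^2\Gamma}{\alpha_T^2}.$$

Because $w_t(A^*)$ is nonincreasing, the same bound holds for $T\,\mathbb Ew_T(A^*)$. Both claims now follow from (6). ∎

### 6.2. A Lower Bound.

The dependence on $\alpha_T$ is already present in the simplest instance. In the *interval problem*, $d=1$, $\mathcal A=[0,1]$ and $\theta\sim N(0,1)$. The agent decides how much to commit to a venture of unknown value.

When $\mu_t<0$, the cautious set is an interval $[0,x]$. Posterior sampling then selects a positive action with probability $p_t=\mathbb P(\theta>0\mid H_t)$. The next result therefore applies to it with $M=1$.

**Proposition 3.** *In the interval problem, let $M\ge1$ and consider a cautious policy with $\mathbb P(A_s>0\mid H_s)\le Mp_s$ whenever $\mu_s<0$. Then for every $t$,*

$$r_t\ge\frac{c}{Q\log Q},\qquad\text{where }Q=4+MS_t .$$

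The proof is in Appendix A, and its idea is as follows. A hypothesis of posterior probability $p$ is tested in a fraction $p$ of periods. A cautious test moves its log-odds by a random amount of order $\alpha_s$. Once $p$ falls to about $1/S_t$, the hypothesis is therefore likely to remain unresolved through period $t$, although it is true with probability $p$.

For $\alpha_t=t^{-\gamma}$ with $0\le\gamma<1/2$, we have $S_T\le T^{1-2\gamma}/(1-2\gamma)$. The Bayesian regret of posterior sampling is thus

$$\Omega\big(T^{2\gamma}/\log T\big)\ \text{ in the interval problem,}\qquad O\big(\sqrt T\log T+T^{2\gamma}\log^{5/2}T\big)\ \text{ in every problem.}$$

Drawing $M$ samples per period and following the most optimistic one lowers the bound of Proposition 3 by only about a factor of $M$.

The entries $\sqrt T$ in the table are tight by [14, Theorem 2.1]. That result gives Bayesian regret at least $cd\sqrt T$ for every policy when $d\ge2$, $T\ge d^2$, $\theta\sim N(0,I/d)$ and actions lie on the unit sphere. It extends to the unit ball: an action $\lambda u$ with $\|u\|=1$ can be replaced by whichever of $\pm u$ has nonnegative posterior mean, and its observation can be simulated by rescaling and adding noise.

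## 7. Bounds for Persistent Posterior Sampling and UCB.

Call a period $t\le T$ *early* if $t\alpha_t^2<128\rho^2\Gamma$, and let $N$ be the number of early periods. The next two results confine the price of caution to these periods.

**Proposition 4.** *Under persistent posterior sampling, for all $T\in\mathbb N$,*

$$\mathrm{BayesRegret}(T)\le\rho N+17\rho\sqrt{\Gamma T}.$$

*Further, $r_t\le2\alpha_t$ in every period $t\le T$ that is not early.*

*Proof.* An *episode* is the stretch of periods that use one sample. Let episode $k$ begin in period $t_k$, with sample $\hat\theta_k$ and maximizer $\hat A_k$, and put $\hat Z_k=\|\hat\theta_k-\mu_{t_k}\|_{\Sigma_{t_k}^{-1}}$. Sums over $k$ range over episodes with $t_k\le T$. The event $\{t_k=t\}$ is determined by $H_t$, so given $H_{t_k}$ the sample $\hat\theta_k$ is an independent copy of $\theta$.

Call a period *blocked* if Step 3 is executed. In any period $t$ of episode $k$, the eigenvalues of $\Sigma_{t_k}^{-1}\Sigma_t$ lie in $(0,1]$ and their product exceeds $1/2$. Hence

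$$\Sigma_{t_k}\preceq2\Sigma_t .\tag{7}$$

*Step 1: widths of the recommended actions.* If episode $k$ ends in an unblocked period $t\le T$, then $A_t=\hat A_k$, and (7) gives $w_{t_k}(\hat A_k)^2\le2w_t(A_t)^2$. An episode that ends in a blocked period halves the determinant, so by (3) at most $\Gamma$ episodes end this way by period $T$. At most one episode is unfinished. Thus

$$\sum_kw_{t_k}(\hat A_k)^2\le2\Gamma+\Gamma+1\le4\Gamma .\tag{8}$$

*Step 2: unblocked periods.* Each episode has at most one unblocked period, and $\langle\theta,A^*-\hat A_k\rangle\ge0$. By probability matching, the Cauchy–Schwarz inequality and (8), the regret of unblocked periods is at most

$$\mathbb E\sum_k\langle\theta,A^*-\hat A_k\rangle=\mathbb E\sum_k\langle\hat\theta_k-\mu_{t_k},\hat A_k\rangle\le\mathbb E\sum_k\hat Z_k\,w_{t_k}(\hat A_k)\le2\sqrt{d\,\Gamma T}.$$

*Step 3: blocked periods are informative.* Let $\mathcal E$ be the event that $Z_t\le\rho_0$ for all $t\le T$ and $\hat Z_k\le\rho_0$ whenever $t_k\le T$. Lemma 1 gives $\mathbb P(\mathcal E^c)\le1/T$. On $\mathcal E$, in any period $t\le T$ of episode $k$, inequality (7) implies

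$$\|\hat\theta_k-\mu_t\|_{\Sigma_t^{-1}}\le\sqrt2\,\|\hat\theta_k-\theta\|_{\Sigma_{t_k}^{-1}}+Z_t\le4\rho_0 .$$

If the period is blocked, Lemma 2 and the choice of $A_t$ then give

$$\alpha_t\le4\rho_0\big(w_t(\tilde A_t)+w_t(b_t)\big)+\beta w_t(\tilde A_t)\le8\rho\,w_t(A_t).\tag{9}$$

*Step 4: the best guarantee.* Suppose $t\le T$ is not early. By (3) and (9), on $\mathcal E$ at most $64\rho^2\Gamma/\alpha_t^2\le t/2$ of the first $t$ periods are blocked. Every unblocked period ends an episode, so $t_n\le t$ for $n=\lceil t/2\rceil$.

Define $X_k=w_{t_k}(A^*)^2$ if $t_k\le T$, and $X_k=0$ otherwise. This sequence is nonincreasing, and $\sum_k\mathbb EX_k\le4\Gamma$ by probability matching and (8). Therefore

$$\mathbb E\,w_t(A^*)^2\le\mathbb EX_n+\mathbb P(\mathcal E^c)\le\frac{4\Gamma}{n}+\frac1T\le\frac{9\Gamma}{t}.$$

By (5), $D_t\le3\rho\sqrt{\Gamma/t}\le\alpha_t$, and so $r_t\le2\alpha_t$. In early periods (5) gives $D_t\le\rho$. Hence $\sum_{t\le T}D_t\le\rho N+6\rho\sqrt{\Gamma T}$.

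*Step 5: the regret of blocked periods.* Let $I_t$ indicate that period $t$ is blocked. Given $H_t$, the pair $(I_t,A_t)$ is independent of $\theta$, and $\langle\mu_t,A_t\rangle\ge V_t-\alpha_t$. Using the first assertion of Proposition 1,

$$\mathbb E[I_t\langle\theta,A^*-A_t\rangle]\le\mathbb E\big[I_t\big(\mathbb E[\langle\theta,A^*\rangle\mid H_t]-V_t+\alpha_t\big)\big]\le D_t+\mathbb E[\alpha_tI_t].$$

By (3) and (9), $\sum_{t\le T}\mathbb E[\alpha_tI_t]\le8\rho\sqrt{\Gamma T}+1$. Adding the bounds of Steps 2 and 4 completes the proof. ∎

**Proposition 5.** *Under cautious UCB with horizon $T$, $\mathrm{BayesRegret}(T)\le\rho N+13\rho\sqrt{\Gamma T}$.*

The proof is in Appendix B. Three examples compare these bounds with Proposition 3.

**Example 1. Polynomial Tolerance.** If $\alpha_t=t^{-\gamma}$ with $\gamma<1/2$, then $N\le(128\rho^2\Gamma)^{1/(1-2\gamma)}$, which is polylogarithmic in $T$. Algorithms 2 and 3 have regret $O(\sqrt T\log T)$. Algorithm 1 does not once $\gamma>1/4$.

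**Example 2. Tolerance Near the Statistical Error.** Let $\alpha_t=\min\{1,\log^2(t+55)/\sqrt{t+55}\}$, which is nonincreasing. Then $N\le\exp(O(\sqrt{\log T}))$ and $S_T=O(\log^5T)$. In the interval problem, Algorithms 2 and 3 have regret $O(\sqrt T\log T)$, while Algorithm 1 has regret $\Omega\big(T/(\log^5T\,\log\log T)\big)$.

**Example 3. Constant Tolerance.** Let $\alpha_t=\alpha$, as in [15]. If $\beta\le\sqrt d$, all three algorithms have cumulative regret $\tilde O(d\sqrt T+d^{5/2}/\alpha^2)$. The two sampling algorithms nevertheless converge at different speeds. For any $\beta$, Algorithm 3 has $r_t\le2\alpha$ after $\tilde O(d(d+\beta^2)/\alpha^2)$ periods. In the interval problem, Algorithm 1 needs $\Omega(\alpha^{-3}/\log(1/\alpha))$ periods to reach this level as $\alpha\to0$.

## 8. Limits for All Cautious Policies.

The first result of this section shows that the time $d(d+\beta^2)/\alpha^2$ and the regret term $d^{5/2}/\alpha^2$ in Example 3 are optimal up to logarithmic factors.

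**Proposition 6.** *Let $d\ge2$ and $n=d-1$. There are a polytope and a prior under which every cautious policy has $r_t\ge\sqrt n/10$ whenever $S_t\le n(\beta+\sqrt n/10)^2/3200$.*

*Proof.* Let $\mu_1=(-\sqrt n/2,0,\dots,0)$, $\Sigma_1=I$, and

$$\mathcal A=\{a:\ 0\le a_1\le1/\sqrt2,\ \ |a_i|\le a_1/\sqrt n\ \text{ for }i\ge2\}.$$

Every action satisfies $w_s(a)\le\|a\|\le\sqrt2\,a_1\le1$. The vertex whose last $n$ coordinates match the signs of $\theta$ shows that

$$\mathbb E\langle\theta,A^*\rangle\ge\big(\sqrt{2/\pi}-1/2\big)\sqrt{n/2}\ge\sqrt n/5 .$$

Let $\nu_s=\mu_s-\mu_1$, and let $\zeta$ be the first time that $\|\nu_s\|\ge\sqrt n/4$. For $s<\zeta$ and $a\in\mathcal A$,

$$\langle\mu_s,a\rangle\le\Big(\frac14-\frac1{2\sqrt2}\Big)\sqrt n\,\|a\|\le-\frac{\sqrt n}{10}\,w_s(a).$$

In these periods $V_s=0$, and caution forces $w_s(A_s)\le\alpha_s/(\beta+\sqrt n/10)$.

The process $\nu_s$ is a martingale. Given $(H_s,A_s)$, its increment has expected squared norm $\|\Sigma_sA_s\|^2/(1+w_s(A_s)^2)\le w_s(A_s)^2$. Hence $\mathbb E\|\nu_{t\wedge\zeta}\|^2\le n/3200$, and Markov's inequality gives $\mathbb P(\zeta\le t)\le1/200$.

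Finally, $\langle\mu_t,A_t\rangle$ is nonpositive when $\zeta>t$ and is always at most $\|\nu_t\|$. Since $\mathbb E\|\nu_t\|^2\le d\le2n$, the expected reward of period $t$ is at most $\sqrt{2n/200}=\sqrt n/10$. ∎

The second result determines exactly how fast the tolerance may vanish.

**Proposition 7.**

*(a) In the interval problem, every cautious policy has $r_t\ge c\,e^{-42S_t}$. In particular, regret is linear if $\sum_t\alpha_t^2<\infty$.*

*(b) If $\sum_t\alpha_t^2=\infty$, then every problem admits a cautious policy with $r_t\to0$.*

*Proof.* Part (a) is proved in Appendix A. For (b), let $\alpha_t'=\alpha_t/\sqrt{1+S_t}$. Then $\alpha'_t\to0$, and $\sum_t(\alpha_t')^2=\infty$ by the Abel–Dini theorem. Fix actions $v_1,\dots,v_m$ whose linear span contains $\mathcal A$.

In period $t$, let $v$ be the $v_j$ of largest width, and set

$$\lambda_t=\frac{\alpha_t'}{1+V_t-L_t(v)},\qquad a=b_t+\lambda_t(v-b_t).$$

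By concavity, both $a$ and $b_t$ have guarantees of at least $V_t-\alpha_t'$. Since $\lambda_tv=a-(1-\lambda_t)b_t$, one of them, which we select as $A_t$, satisfies $|v^\top\Sigma_tA_t|\ge\lambda_tw_t(v)^2/2$. Then

$$w_t(v)^2-w_{t+1}(v)^2=\frac{(v^\top\Sigma_tA_t)^2}{1+w_t(A_t)^2}\ge\frac{\lambda_t^2}{8}\max_jw_t(v_j)^4 .$$

Summed over $t$, the left side is at most $m$. The martingale $\mu_t$ is bounded in $L^2$ and so has bounded paths. Hence $\sum_t\lambda_t^2=\infty$ almost surely, and the nonincreasing sequence $\max_jw_t(v_j)$ tends to zero. It follows that $w_t(A^*)\to0$. By (5) and bounded convergence, $r_t\le D_t+\alpha_t'\to0$. ∎

## 9. Bounds for General Function Classes.

Without convexity, caution can stop learning altogether. If the interval problem is restricted to the two actions $\{0,1\}$ and $\alpha_1<1$, the second action is never cautious. We now show that, for general function classes, local maxima are the only obstacle of this kind.

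Let $\mathcal A$ be a compact metric space, and let $f_\theta$ be drawn from an arbitrary prior on an equicontinuous class $\mathcal F$ of functions $\mathcal A\to[0,C]$. Suppose the noise is conditionally $\sigma$-sub-Gaussian. Following [15], let $\mathcal F_t$ contain those $f\in\mathcal F$ with $\sum_{s<t}(f-\hat f_t)(A_s)^2\le\beta_t^*$. Here $\hat f_t$ is a least squares estimate,

$$\beta_t^*=8\sigma^2\log(2T\mathcal N)+2tT^{-2}\Big(8C+\sqrt{8\sigma^2\log(8t^2T)}\Big),$$

and $\mathcal N$ is the $T^{-2}$-covering number of $\mathcal F$ in the supremum norm. Let $w_{\mathcal F_t}(a)=\sup_{f,\tilde f\in\mathcal F_t}(f-\tilde f)(a)$, and let $\dim_E$ denote the eluder dimension. We use Propositions 6, 8 and 9 of [15], which give the following.

- With probability at least $1-1/T$, $f_\theta\in\mathcal F_t$ for all $t$.
- For every $\epsilon>0$, at most $(4\beta_T^*/\epsilon^2+1)\dim_E(\mathcal F,\epsilon)$ periods $t\le T$ have $w_{\mathcal F_t}(A_t)>\epsilon$.
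- Relative to the best available actions, posterior sampling has Bayesian regret at most $B_T=1+(d_E+1)C+4\sqrt{d_E\beta_T^*T}$, where $d_E=\dim_E(\mathcal F,1/T)$.

Define cautious sets as in (1), with $L_t(a)=\inf_{f\in\mathcal F_t}f(a)$. Equicontinuity makes $L_t$ continuous. Let $A_t^c$ be the maximizer of $f_\theta$ over $\mathcal A_t$, chosen by the tie-breaking rule that the algorithm applies to its sample.

**Proposition 8.** *Under cautious posterior sampling, the expected number of periods $t\le T$ in which $A_t^c$ is not a local maximizer of $f_\theta$ on $\mathcal A$ is at most*

$$K_T=1+\Big(\frac{16\beta_T^*}{\alpha_T^2}+1\Big)\dim_E(\mathcal F,\alpha_T/2).$$

*If every local maximizer of every $f\in\mathcal F$ is global, then the Bayesian regret relative to $\max_{a\in\mathcal A}f_\theta(a)$ is at most $B_T+CK_T$.*

*Proof.* Let $f\in\mathcal F_t$, and suppose $a$ maximizes $f$ over $\mathcal A_t$ but is not a local maximizer on $\mathcal A$. Then $\mathcal A_t$ contains no neighborhood of $a$, so $L_t(a)=V_t-\alpha_t$. Since $f(a)\ge f(b_t)\ge V_t$, it follows that $w_{\mathcal F_t}(a)\ge\alpha_t>\alpha_T/2$.

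Given $H_t$, the pairs $(\theta,A_t^c)$ and $(\hat\theta_t,A_t)$ have the same distribution. The probability that $A_t^c$ is not a local maximizer is therefore at most $1/T+\mathbb P(w_{\mathcal F_t}(A_t)>\alpha_T/2)$. Summing over $t$ gives $K_T$. Under the additional assumption, $A_t^c$ is optimal in all other periods, and it loses at most $C$ in these. ∎

## 10. Conclusion.

On convex action sets, caution delays learning but need not prevent it. The tolerance can shrink almost as fast as the statistical error without changing the order of regret. Posterior sampling does not attain this limit, because it postpones the testing of unlikely hypotheses until the tolerance is too small to settle them. Keeping a sample until its experiment is finished corrects this while preserving the tractability of the algorithm. More broadly, our example shows that when actions shape future action sets, a guarantee for a UCB algorithm need not transfer to posterior sampling.

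Our rates are tight only up to logarithmic factors. In particular, we have not determined the optimal regret when $\alpha_t$ is a constant multiple of $t^{-1/2}$. We have also analyzed persistent sampling only for linear–Gaussian models, and an extension to classes of bounded eluder dimension remains open.

## Appendix A. The Interval Problem.

### A.1. Preliminaries.

Write $\sigma_t^2=\Sigma_t$, $z_t=\mu_t/\sigma_t$ and $W_t=\sigma_tA_t\le1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, so that $p_t=\Phi(z_t)$. The function $\psi(x)=\int_0^\infty u\,\varphi(x+u)\,du$ is decreasing. The following facts hold for every cautious policy.

**(i)** The posterior mean reward of any action is at most $(\mu_t)_+$, and $\mathbb E[\theta_+\mid H_t]-(\mu_t)_+=\sigma_t\psi(|z_t|)$. Hence $r_t\ge\mathbb E[\sigma_t\psi(|z_t|)]$.

**(ii)** If $z_t<1$, then $V_t=0$ and $W_t\le\alpha_t/(\beta-z_t)\le\alpha_t/(1-z_t)$.

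**(iii)** The posterior update is

$$\sigma_{t+1}^2=\frac{\sigma_t^2}{1+W_t^2},\qquad z_{t+1}=z_t\sqrt{1+W_t^2}+W_t\xi_t,$$

where $\xi_t$ is standard normal given $(H_t,A_t)$. The martingale increment $\mu_{t+1}-\mu_t$ has conditional variance $\sigma_t^2-\sigma_{t+1}^2\le\sigma_t^2W_t^2$.

**(iv)** Since $p_t$ is a nonnegative martingale with $p_1=1/2$, the probability that $z_s\ge x$ for some $s$ is at most $1/(2\Phi(x))$.

### A.2. Proof of Proposition 3.

Define $h>0$ by $\Phi(-h+1/h)=1/(4Q)$. Since $Q\ge4$, we have $h\ge2$. The bound $\Phi(-x)\le e^{-x^2/2}$ gives $h^2\le6\log Q$. Let $\eta$ be the minimum of $t$ and the first time that $|z_s|\ge h$.

**Step 1:** *The event $G=\{-h-40/h\le z_\eta<h,\ \sigma_\eta\ge1/(21h)\}$ has probability at least $1/4$.*

First, (iv) gives $\mathbb P(z_\eta\ge h)\le1/(2\Phi(2))\le0.52$.

Second, the precision $\sigma_s^{-2}$ rises by at most one per period. So if $\sigma_\eta<1/(21h)$, there is a first time $s<\eta$ with $\sigma_s\le1/(20h)$. At that time $|z_s|<h$, and the posterior probability that $|\theta|\le(h+2)\sigma_s\le1/10$ is at least $0.95$. The prior probability that $|\theta|\le1/10$ is at most $0.08$. Hence $\mathbb P(\sigma_\eta<1/(21h))\le0.1$.

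Third, we bound the overshoot below $-h$. For $X\sim N(m,W^2)$ with $W>0$, the mean excess $\mathbb E[X-h\mid X\ge h]$ is at most $(m-h)_++W$. If $m<h$, it is also at most $W^2/(h-m)$. We apply these standard bounds to $X=-z_{s+1}$ for $s<\eta$, where $m=-z_s\sqrt{1+W_s^2}$. No crossing is possible if $W_s=0$.

- If $z_s\ge-h/2$, then $m\le3h/4$ and $W_s\le1$, so the mean excess is at most $4/h$.
- If $-h<z_s<-h/2$, then (ii) gives $W_s\le1/|z_s|\le2/h$ and $m\le|z_s|+1/(2|z_s|)\le h+1/h$. The mean excess is at most $3/h$.

The events $\{s<\eta,\ z_{s+1}\le-h\}$ are disjoint. Summing over $s$ gives $\mathbb E(-h-z_\eta)_+\le4/h$, and so $\mathbb P(z_\eta<-h-40/h)\le0.1$. The three failure probabilities sum to at most $0.72$.

**Step 2:** *With probability at least $1/8$, $\sigma_t\ge1/(25h)$ and $|z_t|\le h+53/h$.*

These inequalities hold on $G\cap\{\eta=t\}$. On $G\cap\{\eta<t\}$ we have $z_\eta\le-h$. Let $\zeta$ be the first time $s\ge\eta$ at which

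$$|\mu_s-\mu_\eta|>\sigma_\eta/h\qquad\text{or}\qquad\sigma_\eta^2-\sigma_s^2>\sigma_\eta^2/h^2 .$$

For $\eta\le s<\zeta$ we have $z_s\le-h+1/h$. In such a period $A_s>0$ with conditional probability at most $M/(4Q)$, and $W_s\le\alpha_s/h$ by (ii). Fact (iii) then gives

$$\mathbb E\big[(\mu_{\zeta\wedge t}-\mu_\eta)^2\mid H_\eta\big]=\mathbb E\big[\sigma_\eta^2-\sigma_{\zeta\wedge t}^2\mid H_\eta\big]\le\sigma_\eta^2\,\frac{MS_t}{4Qh^2}\le\frac{\sigma_\eta^2}{4h^2}.$$

Two applications of Markov's inequality show that $\mathbb P(\zeta\le t\mid H_\eta)\le1/2$. When $\zeta>t$, we have $\sigma_t\ge(\sqrt3/2)\sigma_\eta\ge1/(25h)$ and

$$|z_t|\le(h+41/h)(1-h^{-2})^{-1/2}\le h+53/h .$$

**Step 3:** *Completion of the proof.* Restricting the integral that defines $\psi$ to $[0,1/h]$ gives

$$\psi(h+53/h)\ge\frac{\varphi(h+54/h)}{2h^2}\ge\frac{c\,\varphi(h-1/h)}{h^2}\ge\frac{c\,(h-1/h)\,\Phi(-h+1/h)}{h^2}\ge\frac{c}{hQ}.$$

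The second inequality holds because $(h+54/h)^2-(h-1/h)^2$ is bounded for $h\ge2$. By (i) and Step 2, $r_t\ge c/(h^2Q)\ge c/(Q\log Q)$. ∎

### A.3. Proof of Proposition 7(a).

Let $\eta$ be the minimum of $t$ and the first time that $z_s\ge1/2$. By (iv), $\mathbb P(z_\eta\ge1/2)\le3/4$. For $s<\eta$, facts (ii) and (iii) give $W_s\le2\alpha_s$ and

$$\mathbb E[z_{s+1}^2-z_s^2\mid H_s,A_s]=W_s^2(1+z_s^2)\le\alpha_s^2\,\frac{1+z_s^2}{(1-z_s)^2}\le5\alpha_s^2 .$$

Hence $\mathbb P(z_\eta^2>40S_t)\le1/8$. With probability at least $1/8$, we therefore have $\eta=t$, $z_t^2\le40S_t$ and $\sigma_t^{-2}\le\prod_{s<t}(1+4\alpha_s^2)\le e^{4S_t}$. Since $\psi(x)\ge\varphi(x+1)/2\ge c\,e^{-x^2}$ for $x\ge0$, the claim follows from (i). ∎

## Appendix B. Proof of Proposition 5.

Let $\mathcal E$ be the event that $Z_t\le\rho_0$ for all $t\le T$. On $\mathcal E$, for all $a\in\mathcal A$ and $t\le T$,

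$$|\langle\theta,a\rangle-L_t(a)|\le\rho\,w_t(a).\tag{10}$$

**Step 1:** *On $\mathcal E$, if $s\le T$ and $A^*\notin\mathcal A_s$, then $\alpha_s\le4\rho\,w_s(A_s)$.*

Put $y=U_s(A_s)-V_s$. Since $U_s(b_s)\le U_s(A_s)$ and $L_s(A_s)\le V_s$, we have $2\rho w_s(b_s)\le y\le2\rho w_s(A_s)$. Let $a$ maximize $\langle\theta,\cdot\rangle$ over $\mathcal A_s$. Lemma 2 gives $L_s(a)=V_s-\alpha_s$. Applying (10) at $a$ and at $b_s$,

$$V_s+y\ge U_s(a)\ge2\langle\theta,a\rangle-L_s(a)\ge2\langle\theta,b_s\rangle-V_s+\alpha_s\ge V_s-y+\alpha_s .$$

Thus $\alpha_s\le2y\le4\rho w_s(A_s)$.

**Step 2:** *On $\mathcal E$, if $t\le T$ is not early, then $\langle\theta,A^*\rangle-V_t\le4\rho\sqrt{\Gamma/t}$.*

By (3), some $s\le t$ has $w_s(A_s)\le\sqrt{\Gamma/t}<\alpha_s/(4\rho)$. Step 1 shows that $A^*\in\mathcal A_s$. Applying (10) in periods $s$ and $t$,

$$\langle\theta,A^*\rangle\le U_s(A^*)\le U_s(A_s)\le\langle\theta,A_s\rangle+3\rho w_s(A_s)\le L_t(A_s)+4\rho w_s(A_s)\le V_t+4\rho\sqrt{\Gamma/t}.$$

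**Step 3:** *Completion of the proof.* On $\mathcal E$, early periods satisfy $\langle\theta,A^*\rangle-V_t\le\rho$, and all periods satisfy

$$V_t-\langle\theta,A_t\rangle\le U_t(A_t)-\langle\theta,A_t\rangle\le3\rho w_t(A_t).$$

The total regret on $\mathcal E$ is therefore at most $\rho N+11\rho\sqrt{\Gamma T}$.

In any period, $L_t(A^*)\le L_t(A_t)+1$, which implies $\langle\theta,A^*-A_t\rangle\le2(Z_t+\beta)$. Since $\mathbb P(\mathcal E^c)\le1/T$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by $2\rho\sqrt T\le2\rho\sqrt{\Gamma T}$. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] Y. Abbasi-Yadkori, C. Szepesvári. Bayesian optimal control of smoothly parameterized systems. *UAI*, 2015.

[3] S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

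[4] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[5] N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

[6] A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.

[7] N. B. Keskin, A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research* 66(4), 2018.

[8] K. Khezeli, E. Bitar. Safe linear stochastic bandits. *AAAI*, 2020.

[9] J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.

[10] A. Moradipari, C. Thrampoulidis, M. Alizadeh. Stage-wise conservative linear bandits. *NeurIPS*, 2020.

[11] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

[12] Y. Ouyang, M. Gagrani, A. Nayyar, R. Jain. Learning unknown Markov decision processes: A Thompson sampling approach. *NeurIPS*, 2017.

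[13] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.

[14] P. Rusmevichientong, J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research* 35(2), 2010.

[15] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4), 2014. arXiv:1301.2609.

[16] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research* 66(1), 2018.

[17] M. Strens. A Bayesian framework for reinforcement learning. *ICML*, 2000.

[18] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[19] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.

[20] Y. Zhu, J. C. Duchi, B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.
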